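# Eigenvalue Statistics of Random Quantum Geometry from a Single Gaussian Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the quantum geometric tensor measure the response of an eigenstate along the principal directions of parameter space. For linear families of independent $N\times N$ GUE matrices with $D$ parameters, Jiang and Zhou found their exact distribution for $N=2$ and, as their main result, for the middle level of $N=3$ with $D\ge2$. We give a short, self-contained proof of both formulas, including all constants. The density of the matrix of eigenstate derivatives is one Gaussian integral, and it already depends only on the eigenvalues of the tensor. No level-spacing law or fixed-gap eigenvalue density is needed. The same integral gives an elementary closed form for each level of $N=3$ with $D\ge2$, and an exact integral representation for all $N\ge2$ and $D\ge1$.

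## I. Introduction

The quantum geometric tensor (QGT) describes how an eigenstate changes with the parameters of its Hamiltonian. Its real part is the quantum metric and its imaginary part gives the Berry curvature [1]. In a chaotic or disordered system it is a random matrix, and the Gaussian unitary ensemble (GUE) supplies the standard model for its fluctuations.

Berry and Shukla studied these fluctuations for small matrices [2]. For one parameter, the distribution is known at the band center for every matrix size [3], and at the spectral edge for large matrices [4]. For two parameters, the large-matrix distribution at the band center was found in Ref. [5]. Jiang and Zhou [6] treated an arbitrary number $D$ of parameters. Their main result is the joint density of the two nonzero QGT eigenvalues for the middle level of a $3\times3$ Hamiltonian.

Their proof, the only one we know, first fixes the two energy gaps. It finds the laws of two channel strengths and of the angle between the channels, transports them through the quadratic formula for the eigenvalues, and integrates out an auxiliary variable. It then derives the joint gap law from the GUE eigenvalue density and averages over it. The first stage could be replaced by the eigenvalue density of a correlated Wishart matrix [7]. That would move the work into a quoted formula involving a unitary group integral, and the second stage would remain.

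In this work we avoid both stages by leaving the Hamiltonian undiagonalized on the complement of the chosen state. Unitary symmetry on that complement is then preserved. As a result, the density of the matrix of eigenstate derivatives is a function of the QGT eigenvalues alone, and it only has to be multiplied by a volume element. The proof uses no result from random matrix theory.

The ingredients have precedents. Determinant averages over a matrix of size $N-1$ appear in the theory of level curvatures [8,9] and in Ref. [5]. Closest to our argument is the one-parameter, fixed-energy calculation of Sierant *et al.* [3]. Following Ref. [9], they rotate an auxiliary Gaussian vector onto a coordinate axis and integrate over matrix entries. Here the eigenstate derivatives themselves play the role of that vector, and no Fourier transform is taken. Splitting off one eigenvector is a device of Edelman, Kostlan and Shub [10], and a squared determinant restricted to a fixed signature also occurs in recent work on band matrices [11]. The volume element is the classical one behind the complex Wishart law [12]. We prove what we need of these for $N=2,3$.

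Section II derives the Gaussian integral. Sections III and IV evaluate it for $N=2$ and $N=3$, and Sec. V treats general $N$. Section VI concludes. The complete proof of the main result of Ref. [6] consists of Secs. II and IV A and the two short Jacobian computations in Appendices A and B.

## II. Model and spectral reduction

Let $N\ge2$ and $D\ge1$, and consider

$$
H=H_0+\sum_{\alpha=1}^D y_\alpha H_\alpha,\qquad
p(H_i)=Z_N^{-1}e^{-\frac N2\operatorname{tr}H_i^2},
\tag{1}
$$

with independent $N\times N$ Hermitian matrices $H_0,\dots,H_D$. For Hermitian matrices of any size we use the unitarily invariant measure $dH=\prod_i dH_{ii}\prod_{i>j}d^2H_{ij}$, so that $Z_N=2^{N/2}(\pi/N)^{N^2/2}$. The levels $E_1<\dots<E_N$ of $H_0$ are almost surely distinct. At $y=0$ the QGT of level $n$ is

$$
G_{\alpha\beta}=\sum_{m\ne n}\frac{\langle n|H_\alpha|m\rangle\langle m|H_\beta|n\rangle}{(E_n-E_m)^2}.
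\tag{2}
$$

Let $\ell$ be the complex line through $|n\rangle$. Choose a unitary matrix $U$, depending only on $\ell$, whose first column spans $\ell$. With $E=E_n$, write

$$
U^\dagger H_0U=E+\begin{pmatrix}0&0\\0&M\end{pmatrix},\qquad
U^\dagger H_\alpha U=\begin{pmatrix}*&v_\alpha^\dagger\\v_\alpha&*\end{pmatrix}.
\tag{3}
$$

The block $M$ ranges over the set $\mathcal C_n$ of invertible Hermitian matrices of size $N-1$ with exactly $n-1$ negative eigenvalues. Equation (2) reads $G_{\alpha\beta}=v_\alpha^\dagger M^{-2}v_\beta$, or

$$
G=X^\dagger X,\qquad X=M^{-1}V,\qquad V=(v_1,\dots,v_D).
\tag{4}
$$

Up to sign, the columns of $X$ are the transverse derivatives of the eigenstate. The nonzero eigenvalues of $G$ are those of $W=XX^\dagger$.

We find the density of $X$ by two substitutions. The first is Eq. (3) for $H_0$. Its Jacobian is triangular, and Appendix A gives

$$
dH_0=(\det M)^2\,dE\,d\ell\,dM,\qquad \int d\ell=\frac{\pi^{N-1}}{(N-1)!}.
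\tag{5}
$$

The weight of $H_0$ does not depend on $\ell$, and

$$
\frac N2\operatorname{tr}H_0^2=\frac12(NE+\operatorname{tr}M)^2+q(M),\qquad
q(M)=\frac N2\operatorname{tr}M^2-\frac12(\operatorname{tr}M)^2.
\tag{6}
$$

The integral over $E$ therefore contributes the constant $\sqrt{2\pi}/N$.

The second substitution is $V=MX$, with real Jacobian $(\det M)^{2D}$. By unitary invariance of the $H_\alpha$, the matrix $V$ is independent of $H_0$ and has density $(N/\pi)^{(N-1)D}e^{-N\operatorname{tr}VV^\dagger}$. Multiplying the two weights and integrating over $M$ gives

$$
p_X(X)=A_N\Big(\frac N\pi\Big)^{(N-1)D}I_n(XX^\dagger),\qquad
A_N=\frac{\sqrt{2\pi}\,\pi^{N-1}}{N!\,Z_N},
\tag{7}
$$

where

$$
I_n(W)=\int_{\mathcal C_n}(\det M)^{2D+2}\,e^{-q(M)-N\operatorname{tr}(M^2W)}\,dM.
\tag{8}
$$

The integral converges for $W\ge0$, because $q(M)\ge\frac12\operatorname{tr}M^2$ by the Cauchy–Schwarz inequality. The constants needed below are $A_2=\sqrt{2/\pi}$ and $A_3=3^{7/2}/(4\pi^2)$.

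The density (7) is unchanged by $X\mapsto XR$ for $R\in U(D)$. Hence $R^\dagger GR$ has the same law as $G$, which is the parameter-space invariance of Ref. [6].

There is also a second symmetry. Unitary conjugation of $M$ preserves $\mathcal C_n$, $q$, $\det M$ and $dM$. Thus $I_n(W)$ depends only on the eigenvalues of $W$, and we may take $W$ diagonal. *The eigenvalue density is therefore Eq. (7) times the flat volume element of $X$ in eigenvalue coordinates.*

We write $\to$ for the image of a measure after the remaining variables are integrated out. For a single vector $x\in\mathbb C^D$, polar coordinates give

$$
dx\ \to\ \frac{\pi^D}{\Gamma(D)}\,s^{D-1}ds,\qquad s=|x|^2.
\tag{9}
$$

## III. Exact eigenvalue distribution for $N=2$

Here $X$ is one row, and the only nonzero eigenvalue is $S=|X|^2$. The block $M$ is a real number of fixed sign, and $q(M)=M^2/2$. For either level and every $D\ge1$, Eqs. (7)–(9) give

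$$
p_S(s)=\sqrt{\frac2\pi}\,\frac{2^Ds^{D-1}}{\Gamma(D)}\int_0^\infty M^{2D+2}e^{-(1+4s)M^2/2}\,dM
=\frac{4^D\,s^{D-1}}{B(D,\frac32)\,(1+4s)^{D+3/2}},
\tag{10}
$$

where $B$ is the beta function. This is Eq. (12) of Ref. [6].

## IV. Exact eigenvalue distribution for $N=3$

Let $D\ge2$, and let $\lambda_+>\lambda_-$ be the two nonzero eigenvalues. Following Ref. [6], we use the scale $S=\lambda_++\lambda_-$ and the shape $\xi=\lambda_+/S$. We abbreviate $\eta=2\xi-1$.

### A. The hypergeometric series

The theorem of Jiang and Zhou, Eq. (20) of Ref. [6], is the following. *For the middle level of $N=3$ and every $D\ge2$, the joint density on $s>0$, $\frac12<\xi<1$ is the convergent series*

$$
p_{S,\xi}(s,\xi)=[\xi(1-\xi)]^{D-2}\sum_{l=0}^\infty c_l(s)\,(2\xi-1)^{2l+2},
\tag{11}
$$

*where, with $\nu=2D+2l+4$,*

$$
\begin{aligned}
c_l(s)={}&\frac{(D-1)\,3^{\nu}\,2^{2l}\,\Gamma(\nu)}{\sqrt3\,\pi\,\Gamma(D)^2\,(2l+1)!}\;
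\frac{s^{2D+2l-1}}{[3(1+s)]^{\nu}}\;B\big(l+\tfrac12,\,2D+3\big)\\
&\times{}_2F_1\Big(\nu,\,l+\tfrac12;\,l+2D+\tfrac72;\,-\frac{1+3s}{3(1+s)}\Big).
\end{aligned}
\tag{12}
$$

To prove it, we apply Eq. (9) to the two rows of $X$ in turn. As shown in Appendix B, this gives

$$
dX\ \to\ \frac{\pi^{2D}}{\Gamma(D)\Gamma(D-1)}\,s^{2D-1}[\xi(1-\xi)]^{D-2}\eta^2\,ds\,d\xi.
\tag{13}
$$

By Eq. (7), the density for level $n$ is therefore

$$
p_{S,\xi}(s,\xi)=C_D\,s^{2D-1}[\xi(1-\xi)]^{D-2}\eta^2\,I_n,\qquad
C_D=\frac{3^{2D+7/2}}{4\pi^2\,\Gamma(D)\Gamma(D-1)},
\tag{14}
$$

with $I_n$ evaluated at $W=\frac s2(1+\eta\sigma_3)$. The series (11) is the Taylor expansion of $I_2$ in $\eta$.

Indeed, expand $M=t+\mathbf m\cdot\boldsymbol\sigma$ in Pauli matrices and put $m=|\mathbf m|$. Then $dM=2\,dt\,d^3m$, and

$$
\det M=t^2-m^2,\qquad q(M)=t^2+3m^2,\qquad
\operatorname{tr}(M^2W)=s\,(t^2+m^2+2\eta\,tm_3).
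$$

The set $\mathcal C_2$ is $|t|<m$. Symmetrizing in $t$, we obtain

$$
I_2=2\int_{|t|<m}(m^2-t^2)^{2D+2}\,e^{-3(1+s)m^2-(1+3s)t^2}\cosh(6s\eta\,tm_3)\,dt\,d^3m.
\tag{15}
$$

Expand the hyperbolic cosine. All terms are nonnegative and $I_2$ is finite, so termwise integration is valid and the resulting series converges. The integral of $m_3^{2l}$ over directions is $4\pi m^{2l}/(2l+1)$. After the substitution $t=\pm m\sqrt u$, the radial integral has the form $\int_0^\infty m^{2\nu-1}e^{-Qm^2}dm=\Gamma(\nu)/(2Q^\nu)$. Hence

$$
I_2=4\pi\sum_{l=0}^\infty\frac{(6s\eta)^{2l}\,\Gamma(\nu)}{(2l+1)!}
\int_0^1\frac{u^{l-1/2}(1-u)^{2D+2}}{[3(1+s)+(1+3s)u]^{\nu}}\,du.
\tag{16}
$$

As in Ref. [6], the last integral is identified by Euler's representation [13],

$$
\int_0^1\frac{u^{\beta-1}(1-u)^{\gamma-\beta-1}}{(1-zu)^{\nu}}\,du
=B(\beta,\gamma-\beta)\,{}_2F_1(\nu,\beta;\gamma;z),
\tag{17}
$$

valid for $\gamma>\beta>0$ and $|z|<1$. Here $\beta=l+\frac12$, $\gamma-\beta=2D+3$ and $z=-(1+3s)/[3(1+s)]$. Since

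$$
4\pi C_D\,6^{2l}=\frac{(D-1)\,3^\nu\,2^{2l}}{\sqrt3\,\pi\,\Gamma(D)^2},
$$

inserting Eq. (16) into Eq. (14) gives Eqs. (11) and (12). This completes the proof.

### B. An elementary closed form

The expansion was needed only to reach the form stated in Ref. [6]. Integrating over the entries of $M$ instead sums the series. Put

$$
a=1+3\lambda_+,\qquad b=1+3\lambda_-,\qquad
J(c)=\frac{\arccos\frac{c}{2\sqrt{ab}}}{\sqrt{4ab-c^2}},\qquad
L=\frac{\ln(a/b)}{2(a-b)}.
\tag{18}
$$

Appendix C shows that

$$
I_2=2\pi\,\frac{\partial^{2D+2}}{\partial c^{2D+2}}\,\frac{J(c)+L}{a+b+c}\bigg|_{c=1},\qquad
I_1=I_3=\pi\,\frac{\partial^{2D+2}}{\partial c^{2D+2}}\,\frac{J(-c)-L}{a+b+c}\bigg|_{c=1}.
\tag{19}
$$

For each $D\ge2$ and each of the three levels, the density (14) is thus a finite expression in algebraic functions, one logarithm and one inverse cosine.

## V. Eigenvalue density for arbitrary $N$ and $D$

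Let $r=\min(N-1,D)$ and $\rho=|D-N+1|$, and let $\lambda_1>\dots>\lambda_r>0$ be the nonzero eigenvalues of $X^\dagger X$. In this section only, we quote the general form of Eq. (13), which is equivalent to the eigenvalue law of an uncorrelated complex Wishart matrix [7]:

$$
dX\ \to\ \pi^{(N-1)D}\,\mathcal V(\lambda)\,d^r\lambda,\qquad
\mathcal V(\lambda)=\prod_{j=1}^r\frac{\lambda_j^{\rho}}{\Gamma(j)\Gamma(j+\rho)}\prod_{i<j}(\lambda_i-\lambda_j)^2.
\tag{20}
$$

For all $N\ge2$, $D\ge1$ and every level $n$, Eq. (7) then gives

$$
p_G(\lambda_1,\dots,\lambda_r)=A_N\,N^{(N-1)D}\,\mathcal V(\lambda)\,I_n(\Lambda),
\tag{21}
$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ has size $N-1$.

At fixed trace, the equal-spacing model of Ref. [6] takes the shape density proportional to $\mathcal V$. The exact correction to that model is therefore the factor $I_n(\Lambda)$. When $\operatorname{tr}\Lambda=s$, we have $I_n(s\mathbb 1)\le I_n(\Lambda)\le I_n(0)$. The lower bound tends to $I_n(0)\in(0,\infty)$ as $s\to0$, by monotone convergence. Hence, at fixed $N$ and $D$, the shape law conditioned on $S=s$ converges to the equal-spacing law as $s\to0$. The same bounds recover the behavior $p_S(s)\sim\mathrm{const}\cdot s^{(N-1)D-1}$ found in Ref. [6].

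## VI. Conclusion and discussion

We have derived the $U(D)$ invariance and the exact $N=2$ and $N=3$ distributions of Ref. [6] from the single integral (8). Each of the $D+1$ matrices $H_0,\dots,H_D$ contributes one Jacobian $(\det M)^2$, and the choice of level fixes the signature of $M$. Because $M$ is never diagonalized, the dependence on the QGT eigenvalues follows from symmetry. For $N=3$ the integral is elementary. For $N\ge4$ we have given an exact representation but have not evaluated it.

## References

[1] J. P. Provost and G. Vallee, Riemannian structure on manifolds of quantum states, Commun. Math. Phys. **76**, 289 (1980).

[2] M. V. Berry and P. Shukla, Quantum metric statistics for random-matrix families, J. Phys. A **53**, 275202 (2020).

[3] P. Sierant, A. Maksymov, M. Kuś, and J. Zakrzewski, Fidelity susceptibility in Gaussian random ensembles, Phys. Rev. E **99**, 050102(R) (2019).

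[4] J. Telles de Miranda and T. Micklitz, Spectral edge rigidity of quantum chaotic states, arXiv:2608.16847 (2026).

[5] A.-G. Penner, F. von Oppen, G. Zaránd, and M. R. Zirnbauer, Hilbert space geometry of random matrix eigenstates, Phys. Rev. Lett. **126**, 200604 (2021).

[6] M. Jiang and J. Zhou, Eigenvalue statistics of random quantum geometry, arXiv:2606.27809 (2026).

[7] A. T. James, Distributions of matrix variates and latent roots derived from normal samples, Ann. Math. Statist. **35**, 475 (1964).

[8] F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994).

[9] Y. V. Fyodorov and H.-J. Sommers, Z. Phys. B **99**, 123 (1995).

[10] A. Edelman, E. Kostlan, and M. Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. **7**, 247 (1994).

[11] P. Ghosal and G. Remy, Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices, arXiv:2611.15085 (2026).

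[12] N. R. Goodman, Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction), Ann. Math. Statist. **34**, 152 (1963).

[13] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions* (National Bureau of Standards, 1964), Eq. 15.3.1.

## Appendix A: Jacobian for splitting off one level

Outside a null set, the line $\ell$ is spanned by a vector $(1,\zeta)^T$ with $\zeta\in\mathbb C^{N-1}$. Gram–Schmidt applied to this vector and $e_2,\dots,e_N$ gives a smooth choice of $U$. Equation (3) then assigns to almost every $H_0$ exactly one triple $(E,\ell,M)$ with $M\in\mathcal C_n$.

Let $\theta$ and $\Omega$ be the lower-left and lower-right blocks of the anti-Hermitian matrix $U^\dagger\delta U$. Varying Eq. (3) gives

$$
U^\dagger\,\delta H_0\,U=
\begin{pmatrix}\delta E&-\theta^\dagger M\\-M\theta&\ \delta M+\delta E+[\Omega,M]\end{pmatrix}.
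\tag{A1}
$$

Both $\theta$ and $\Omega$ involve only the variation of $\ell$, so this linear map is block triangular in the order $(E,\ell,M)$. Its only nontrivial diagonal block is $\theta\mapsto-M\theta$, with real determinant $(\det M)^2$. This proves the first part of Eq. (5), with $d\ell=\prod_jd^2\theta_j$.

The vector $\theta$ is the displacement of $|n\rangle$ orthogonal to $\ell$, written in an orthonormal frame. Thus $d\ell$ times the differential of the phase of $|n\rangle$ is the area element of the unit sphere in $\mathbb C^N$. That sphere has area $2\pi^N/(N-1)!$, and division by $2\pi$ gives the second part.

## Appendix B: Volume element for two rows

Let $x_1,x_2\in\mathbb C^D$ be the rows of $X$, with $D\ge2$, so that $W_{11}=|x_1|^2$. At fixed $x_1$, the component of $x_2$ along $x_1$ is $W_{21}/\sqrt{W_{11}}$. The orthogonal part lies in a copy of $\mathbb C^{D-1}$ and has squared length $W_{22}-|W_{21}|^2/W_{11}=\det W/W_{11}$. Using Eq. (9) for $x_1$ and for this orthogonal part,

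$$
\begin{aligned}
dX\ \to\ &\frac{\pi^DW_{11}^{D-1}\,dW_{11}}{\Gamma(D)}\cdot\frac{d^2W_{21}}{W_{11}}\cdot
\frac{\pi^{D-1}}{\Gamma(D-1)}\Big(\frac{\det W}{W_{11}}\Big)^{D-2}dW_{22}\\
&=\frac{\pi^{2D-1}(\det W)^{D-2}}{\Gamma(D)\Gamma(D-1)}\,dW.
\end{aligned}
\tag{B1}
$$

Write $W=w_0+\mathbf w\cdot\boldsymbol\sigma$, where $w_0=s/2$ and $|\mathbf w|=s\eta/2$. Then $\det W=s^2\xi(1-\xi)$ and $dW=2\,dw_0\,d^3w\to\pi s^3\eta^2\,ds\,d\xi$. This proves Eq. (13).

## Appendix C: Closed form for $N=3$

For a $2\times2$ block, $q(M)=\operatorname{tr}M^2-\det M$. Let $g,h$ be the diagonal entries of $M$ and $w$ its lower off-diagonal entry, and take $W=\operatorname{diag}(\lambda_+,\lambda_-)$. Replacing $\det M$ by $c\det M$ in the exponent of Eq. (8) gives $I_n=\partial_c^{2D+2}F_n|_{c=1}$, where

$$
F_n(c)=\int_{\mathcal C_n}e^{-ag^2-bh^2+cgh-(a+b+c)|w|^2}\,dg\,dh\,d^2w.
\tag{C1}
$$

Since $a,b\ge1$, the exponent is negative definite for $|c|<2$, which justifies differentiating under the integral.

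The substitution $g=\tau h$ gives, for $\kappa>-2\sqrt{ab}$,

$$
\int_0^\infty\!\!\int_0^\infty e^{-ag^2-bh^2-\kappa gh}\,dg\,dh
=\frac12\int_0^\infty\frac{d\tau}{a\tau^2+\kappa\tau+b}.
\tag{C2}
$$

This equals $J(\kappa)$ for $|\kappa|<2\sqrt{ab}$. It equals $L$ for $\kappa=a+b$, where the denominator is $(\tau+1)(a\tau+b)$.

On $\mathcal C_2$ we have $|w|^2>gh$, and the integral over $w$ is $\pi e^{-(a+b+c)\max(gh,0)}/(a+b+c)$. The two quadrants with $gh<0$ each give Eq. (C2) with $\kappa=c$. The two with $gh>0$ each give it with $\kappa=a+b$. On $\mathcal C_1$ we have $g,h>0$ and $|w|^2<gh$, and the integral over $w$ is $\pi[1-e^{-(a+b+c)gh}]/(a+b+c)$. Finally, $M\mapsto-M$ exchanges $\mathcal C_1$ and $\mathcal C_3$. Therefore

$$
F_2(c)=\frac{2\pi\,[J(c)+L]}{a+b+c},\qquad
F_1(c)=F_3(c)=\frac{\pi\,[J(-c)-L]}{a+b+c},
\tag{C3}
$$

which proves Eq. (19).
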